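# A Short Proof of Consistency for Learning with Augmented Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theory of learning with augmented classes (LAC), in which a classifier is tested on classes that its labeled data do not cover. Zhang, Zhao, Ma and Zhou constructed an unbiased risk estimator for this problem and deduced its consistency from the general theory of multiclass surrogate losses. We show that consistency, under the same assumptions, follows from one elementary inequality, obtained by lowering the top score and raising the score of a competing label. The proof needs no conditional probabilities, pointwise minimizers or calibration functions, and it gives the square-loss bound with the same constant. We also give a short proof of their finite-sample bounds, in which one replacement step does the work of both symmetrization and contraction.

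## 1 Introduction

A deployed classifier may meet classes for which it has seen no labels. Learning with augmented classes [1] asks it to recognize such instances while remaining accurate on the known classes. Zhang, Zhao, Ma and Zhou [2] showed that unlabeled data make this possible. Under their *class shift condition*, the one-versus-rest (OVR) risk on the testing distribution can be rewritten as a risk $R_{LAC}$ that has an unbiased estimator.

The difficulty is that $R_{LAC}$ is a surrogate, whereas the target is the 0-1 risk. The main theorem of [2], their Theorem 1, states that near-minimizers of $R_{LAC}$ have nearly the Bayes error. Its proof invokes two theorems of T. Zhang [3]. The first analyzes the risk conditional on a single instance, and the second passes from single instances to the whole distribution. Later treatments of multiclass consistency [4, 5, 6] keep these two stages.

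We use neither stage. The LAC risk is convex because the label enters its loss linearly, and this also makes a direct proof possible. If some classifier is more accurate than the current one, then moving the scores a little toward it lowers the surrogate risk by a definite amount. Our contributions are as follows.

1. We prove a *score-shifting inequality* that holds for every score vector and every label.
2. We integrate it to obtain Theorems 1 and 2 of [2] at full strength, using only elementary facts about functions of one variable.
3. We reprove Theorems 3 and 4 of [2] with smaller constants. The only result quoted for this part is McDiarmid's inequality.

## 2 The Unbiased Risk Estimator for the LAC Problem

This section recalls the setting of [2] and puts the LAC risk in the form that we need.

### 2.1 Problem Setup and Class Shift Condition

**LAC problem.** The label space is $\mathcal Y=\{1,\dots,K,\mathsf{ac}\}$, where $\mathsf{ac}$ stands for all augmented classes. Let $P_{\mathsf{kc}}$ and $P_{\mathsf{ac}}$ be distributions on $\mathcal X\times\mathcal Y$, carried by $\{y\ne\mathsf{ac}\}$ and $\{y=\mathsf{ac}\}$ respectively. Let $P_{te}$ be the testing distribution. A measurable classifier $g$ has risk $R(g)=P_{te}(g(\mathbf x)\ne y)$, and $R^*=\inf_g R(g)$ is the Bayes error.

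**Definition 1 (Class Shift Condition [2]).** For some $\theta\in[0,1]$,
$$P_{te}=\theta P_{\mathsf{kc}}+(1-\theta)P_{\mathsf{ac}}.$$

**Training data.** The learner has $n_l$ labeled examples $(\mathbf x_i,y_i)$ from $P_{\mathsf{kc}}$ and $n_u$ unlabeled instances $\tilde{\mathbf x}_j$ from the marginal of $P_{te}$. All of them are independent.

### 2.2 Convex Unbiased Risk Estimator

**OVR scheme.** Measurable scores $\boldsymbol f=(f_k)_{k\in\mathcal Y}$ define the classifier $f(\mathbf x)=\arg\max_k f_k(\mathbf x)$, with ties broken in any measurable way. As in [2], the binary loss $\psi:\mathbb R\to[0,\infty)$ satisfies
$$\psi(z)-\psi(-z)=-z\qquad\text{for all }z. \tag{1}$$
Put $\varphi(z)=\psi(-z)$. By (1), the OVR loss of a score vector $v\in\mathbb R^{\mathcal Y}$ is
$$\ell(v,y):=\psi(v_y)+\sum_{k\ne y}\psi(-v_k)=\sum_{k\in\mathcal Y}\varphi(v_k)-v_y. \tag{2}$$

**LAC risk.** The risk introduced in [2] is
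$$R_{LAC}(\boldsymbol f)=\theta\,\mathbb E_{P_{\mathsf{kc}}}\big[f_{\mathsf{ac}}(\mathbf x)-f_y(\mathbf x)\big]+\mathbb E_{P_{te}}\Big[\psi(f_{\mathsf{ac}}(\mathbf x))+\sum_{k=1}^K\psi(-f_k(\mathbf x))\Big]. \tag{3}$$
Its unbiased estimator $\widehat R_{LAC}$ replaces the first expectation by the labeled sample mean and the second by the unlabeled sample mean.

**Proposition 1 ([2]).** *Under the class shift condition, $R_{LAC}(\boldsymbol f)=\mathbb E_{P_{te}}\,\ell(\boldsymbol f(\mathbf x),y)$.*

The right side always exists in $[0,\infty]$, and we take it as the meaning of (3) when (3) has the form $\infty-\infty$. The infimum $R^*_{LAC}$ over all measurable scores is finite, as $\boldsymbol f=0$ shows.

## 3 Approach

This section describes the operation behind the consistency proof. Here $\psi$ is convex.

**Clipped slopes.** Let $\operatorname{clip}(u)=\min\{1,\max\{0,u\}\}$. For a step size $t>0$, define
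$$s_t(z)=\operatorname{clip}\Big(\frac{\varphi(z+t)-\varphi(z)}{t}\Big),\qquad \omega(t)=\sup_{z\in\mathbb R}\big(s_t(z)-s_t(z-t)\big).$$

**Shifting two scores.** Let $v$ be a score vector whose largest coordinate is $z=v_a$. Let $b$ be any label, possibly equal to $a$. Form $v'$ from $v$ in two steps.

- *Step 1.* If $s_t(z-t)>0$, subtract $t$ from coordinate $a$.
- *Step 2.* If $s_t(z)<1$, add $t$ to coordinate $b$.

**Lemma 1 (Score shifting).** *For every $y\in\mathcal Y$,*
$$\ell(v',y)\le\ell(v,y)+t\big(\mathbb 1(y=a)-\mathbb 1(y=b)+\omega(t)\big).$$

**Remark 1.** The two indicators come from the linear term of (2), and their expectations will be the accuracies of two classifiers. Clipping is what lets us treat every differentiable loss. Without it, $\omega(t)$ would be infinite for the admissible loss $\psi(z)=z^4-z/2+1$.

## 4 Theoretical Analysis

We state the consistency results first and the finite-sample bounds second. The theorems are numbered as in [2], and Appendix A contains all proofs.

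**Infinite-sample consistency.** Taking the expectation of Lemma 1 gives, for every $t>0$,
$$R(f)-R^*\le\frac{R_{LAC}(\boldsymbol f)-R^*_{LAC}}{t}+\omega(t). \tag{4}$$
Both consistency theorems follow by choosing $t$.

**Theorem 1.** *Assume the class shift condition. Let $\psi$ be convex, bounded below and differentiable, and let it satisfy (1). For every $\epsilon_1>0$ there is $\epsilon_2>0$, depending only on $\epsilon_1$ and $\psi$, such that for all measurable $\boldsymbol f$,*
$$R_{LAC}(\boldsymbol f)\le R^*_{LAC}+\epsilon_2\quad\Longrightarrow\quad R(f)\le R^*+\epsilon_1.$$

The further hypothesis in [2], that $\psi(z)<\psi(-z)$ for $z>0$, is automatic from (1).

**Theorem 2.** *Assume the class shift condition and let $\psi(z)=(1-z)^2/4$. For all measurable $\boldsymbol f$,*
$$R(f)-R^*\le\sqrt{2\big(R_{LAC}(\boldsymbol f)-R^*_{LAC}\big)}.$$

**Remark 2.** The class shift condition enters only through Proposition 1. Both theorems therefore hold for any rewriting of the OVR risk, including the one in [2] that allows the known-class priors to change.

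**Finite-sample generalization error bound.** Let $\mathbb F$ be the RKHS of a kernel with $\kappa(\mathbf x,\mathbf x)\le r^2$, and let $\Phi$ be its feature map. Thus $f_k(\mathbf x)=\langle f_k,\Phi(\mathbf x)\rangle$ and $\|\Phi(\mathbf x)\|\le r$. We adopt the usual measurability convention that $\mathbb F$ is separable and $\Phi$ is measurable. Write $\|\boldsymbol f\|^2=\sum_{k\in\mathcal Y}\|f_k\|^2$, and set
$$\mathcal G=\{\boldsymbol f\in\mathbb F^{K+1}:\ \|\boldsymbol f\|\le\rho\ \text{ and }\ \|f_k\|\le\Lambda\text{ for all }k\}.$$

**Theorem 3.** *Suppose that on $[-\Lambda r,\Lambda r]$ the loss $\psi$ is $L$-Lipschitz with values in $[0,B_\psi]$. For $\delta\in(0,1)$, with probability at least $1-\delta$, all $\boldsymbol f\in\mathcal G$ satisfy $R_{LAC}(\boldsymbol f)-\widehat R_{LAC}(\boldsymbol f)\le\varepsilon(\delta)$, where*
$$\varepsilon(\delta)=2\rho r\sqrt{(K+1)\Big(\frac{\theta^2}{n_l}+\frac{L^2}{n_u}\Big)}+\sqrt{\Big(\frac{8\theta^2\Lambda^2r^2}{n_l}+\frac{(K+1)^2B_\psi^2}{2n_u}\Big)\log\frac1\delta}.$$
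*The same statement holds for $\widehat R_{LAC}-R_{LAC}$.*

For $\rho=\Lambda\sqrt{K+1}$, the set $\mathcal G$ is the hypothesis set of [2, Theorem 3]. Using $\theta\le1$ and $\sqrt{p+q}\le\sqrt p+\sqrt q$, we recover the bound stated there:
$$\varepsilon(\delta)\le\frac{2(K+1)\Lambda r}{\sqrt{n_l}}+6\Lambda r\sqrt{\frac{2\log(4/\delta)}{n_l}}+\frac{2(K+1)L\Lambda r}{\sqrt{n_u}}+3(K+1)B_\psi\sqrt{\frac{\log(4/\delta)}{n_u}}.$$

Now let $\widehat{\boldsymbol f}$ minimize $\widehat R_{LAC}(\boldsymbol f)+\lambda\|\boldsymbol f\|^2$ over $\mathbb F^{K+1}$, where $\lambda>0$. As in [2], let $c_\lambda$ be a radius such that $\widehat{\boldsymbol f}$ minimizes $\widehat R_{LAC}$ over $\mathscr F=\{\boldsymbol f:\|\boldsymbol f\|\le c_\lambda\}$. This radius can depend on the sample, and the next statement allows for that.

**Theorem 4.** *Let $\rho$ be a nonrandom upper bound on $c_\lambda$, and let the assumptions of Theorem 3 hold with $\Lambda=\rho$. With probability at least $1-\delta$,*
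$$R_{LAC}(\widehat{\boldsymbol f})-\inf_{\boldsymbol f\in\mathscr F}R_{LAC}(\boldsymbol f)\le2\varepsilon(\delta/2).$$
*One can always take $c_\lambda=\|\widehat{\boldsymbol f}\|$ and $\rho=\sqrt2\,r/\lambda+\sqrt{(K+1)\psi(0)/\lambda}$. For this $\rho$, or for any constant $\rho$, the bound is*
$$\mathcal O\Big(\frac{K+1}{\sqrt{n_l}}+\frac{K+1}{\sqrt{n_u}}\Big),$$
*with $r,\lambda,L,B_\psi$ and $\delta$ held fixed.*

**Overview of theoretical results.** Theorems 1 and 2 rest on Lemma 1 alone and convert excess LAC risk into excess 0-1 risk. Theorems 3 and 4 are proved independently of them and control the part of the excess LAC risk that is due to sampling.

## 5 Related Work and Discussion

This section compares our arguments with earlier ones and records the ideas we borrow.

**Unbiased risk estimators.** The estimator and the four guarantees are due to Zhang et al. [2]. Shu et al. [7] extend the estimator to general multiclass losses. Condition (1) comes from learning with noisy labels and with positive and unlabeled data [8, 9], and Patrini et al. [10] study the resulting linearity in the label.

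**Consistency of multiclass losses.** The shortest earlier route to Theorem 1 that we know uses the tools of T. Zhang [3] and has four steps.

1. Condition on $\mathbf x$, and bound the conditional excess risk from below by a midpoint gap of $V(q)=\inf_z\{q\psi(z)+(1-q)\psi(-z)\}$.
2. Deduce from differentiability that $V$ is strictly concave.
3. Use compactness to make the gap uniform in the conditional probabilities.
4. Identify the optimal risk with the integral of the pointwise infima, and integrate.

Ávila Pires and Szepesvári [4] streamline the conditional analysis by reducing it to binary calibration functions. Nowak-Vila et al. [5] compute the OVR calibration function through a Bregman representation with an invertible link.

Our proof never introduces $V$ or the conditional distribution. It exhibits one competing score function and takes one expectation. The price is that it uses (1), which is a hypothesis of Theorem 1 but is not needed in [3]. For the square loss alone, the classical plug-in calculation is also short, so the simplification lies in the general Theorem 1.

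**Perturbation arguments.** Mao et al. [6] modify the scores of the predicted and the most probable label, and Mohri and Zhong [11] reduce to the same pair of labels. Both work inside the conditional risk. Błasiok et al. [12] move a predictor along a test function and optimize the step size, in order to bound calibration error for smooth losses. Lemma 1 combines these two ideas, with a competing classifier supplying the direction. Clipping to $[0,1]$ also appears in Blondel's projection-based losses [13]. Here it occurs only in the proof, where it removes the need for a smoothness constant.

**Generalization bounds.** The proof in [2] bounds the labeled and unlabeled terms separately, using the Rademacher generalization theorem, the contraction inequality [14] and the complexity bound for kernel classes. Lemma 2 in Appendix A.3 handles both samples at once. It is a compression of classical arguments: the coordinatewise proof of contraction [15], the exchange of a sample point with an independent copy [16], and a quadratic offset inside the supremum [17].

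## 6 Conclusion

The identity that makes the LAC risk convex also makes its consistency elementary. Shifting two scores and taking an expectation gives (4), and both consistency theorems of [2] are choices of the step size in that inequality. The finite-sample bounds follow from one replacement lemma and bounded differences. It would be interesting to find an equally direct argument for OVR losses that do not satisfy (1).

## Appendix A. Proofs

### A.1 Proof of Proposition 1

By (2),
$$\ell(\boldsymbol f(\mathbf x),y)=\big[f_{\mathsf{ac}}(\mathbf x)-f_y(\mathbf x)\big]+\ell(\boldsymbol f(\mathbf x),\mathsf{ac}).$$
The bracket vanishes under $P_{\mathsf{ac}}$, so its mean under $P_{te}$ is $\theta$ times its mean under $P_{\mathsf{kc}}$. The last term is the second integrand in (3). ∎

### A.2 Proofs of Theorem 1 and Theorem 2

*Proof of Lemma 1.* Let $D(u)=(\varphi(u+t)-\varphi(u))/t$, so that $s_t=\operatorname{clip}\circ D$. By convexity, $D$ is nondecreasing.

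If Step 1 is performed, then $s_t(z-t)>0$, and hence $D(z-t)\ge s_t(z-t)$. By (2), the loss changes by
$$t\big(\mathbb 1(y=a)-D(z-t)\big)\le t\big(\mathbb 1(y=a)-s_t(z-t)\big).$$
If it is skipped, then $s_t(z-t)=0$, so the right side is nonnegative and still bounds the change.

Before Step 2, coordinate $b$ has some value $u\le z$. If Step 2 is performed, then $s_t(z)<1$, and hence $D(u)\le D(z)\le s_t(z)$. The loss changes by
$$t\big(D(u)-\mathbb 1(y=b)\big)\le t\big(s_t(z)-\mathbb 1(y=b)\big).$$
If it is skipped, then $s_t(z)=1$, so the right side is again nonnegative. Adding the two bounds proves the lemma. ∎

*Proof of (4).* Let $g$ be any measurable classifier. At each $\mathbf x$, apply Lemma 1 with $v=\boldsymbol f(\mathbf x)$, $a=f(\mathbf x)$ and $b=g(\mathbf x)$. The resulting scores $\boldsymbol f'$ are measurable. Taking expectations under $P_{te}$ and using Proposition 1,
$$R^*_{LAC}\le R_{LAC}(\boldsymbol f')\le R_{LAC}(\boldsymbol f)+t\big(R(g)-R(f)+\omega(t)\big).$$
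Take the infimum over $g$ and rearrange. ∎

*Proof of Theorem 1.* Adding a constant to $\psi$ changes neither (1) nor the excess risk, so we may assume $\psi\ge0$. By convexity, $D(z)\le\varphi'(z+t)$ and $D(z-t)\ge\varphi'(z-t)$. Hence
$$\omega(t)\le\sup_z\big(\operatorname{clip}\varphi'(z+t)-\operatorname{clip}\varphi'(z-t)\big).$$
The derivative of a differentiable convex function is continuous and nondecreasing. So $\operatorname{clip}\circ\varphi'$ is continuous with finite limits at $\pm\infty$, and is therefore uniformly continuous. Choose $t>0$ with $\omega(t)\le\epsilon_1/2$. By (4), $\epsilon_2=t\epsilon_1/2$ suffices. ∎

*Proof of Theorem 2.* Here $D(z)=(1+z)/2+t/4$. Since clip is 1-Lipschitz, $\omega(t)\le t/2$. Apply (4) together with $\inf_{t>0}(E/t+t/2)=\sqrt{2E}$ for $E\ge0$. ∎

### A.3 Proofs of Theorem 3 and Theorem 4

We use *McDiarmid's inequality* [18] in the following form. Let $G$ be a measurable function of independent variables, and suppose that changing the $i$-th variable changes $G$ by at most $d_i$. Then, with probability at least $1-\delta$,
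$$G\le\mathbb EG+\sqrt{\tfrac12\log(1/\delta)\textstyle\sum_i d_i^2}.$$
The next lemma bounds the expectation.

**Lemma 2 (Replacement).** *Let $W$ be a ball in $\mathbb F$, and let $Z_1,\dots,Z_n$ be independent. Let $g_i(w,z)\in\mathbb R$ and $u_i(z)\in\mathbb F$ be bounded and measurable, with*
$$|g_i(w,z)-g_i(w',z)|\le|\langle w-w',u_i(z)\rangle|\qquad\text{for }w,w'\in W.$$
*Put $\bar g_i(w)=\mathbb E\,g_i(w,Z_i)$. For every $c>0$,*
$$\mathbb E\sup_{w\in W}\Big[\sum_i\big(\bar g_i(w)-g_i(w,Z_i)\big)-c\|w\|^2\Big]\le\frac1c\sum_i\mathbb E\|u_i(Z_i)\|^2.$$

*Proof.* By continuity in $w$, separability and monotone convergence, we may replace $W$ by a finite subset. Fix $i$ and drop it from the notation. We claim that for any $A:W\to\mathbb R$ and an independent uniform sign $\sigma$,
$$\mathbb E\max_w\big[A(w)+\bar g(w)-g(w,Z)\big]\le\mathbb E\max_w\big[A(w)+2\sigma\langle w,u(Z)\rangle\big]. \tag{5}$$

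Let $p=p(Z)$ be the maximizer on the left, with ties broken in a fixed order. Let $q$ be a copy of $p$ that is independent of $Z$. Then $\mathbb EA(p)=\mathbb EA(q)$ and $\mathbb E\bar g(p)=\mathbb E\bar g(q)=\mathbb Eg(q,Z)$. So the left side of (5) equals
$$\mathbb E\Big[\frac{A(p)+A(q)}2+g(q,Z)-g(p,Z)\Big]\le\mathbb E\Big[\frac{A(p)+A(q)}2+|\langle q-p,u(Z)\rangle|\Big].$$
Whichever sign the inner product has, the last integrand is at most
$$\tfrac12\max_w\big[A(w)+2\langle w,u(Z)\rangle\big]+\tfrac12\max_w\big[A(w)-2\langle w,u(Z)\rangle\big].$$
This proves (5).

Apply (5) for $i=1,\dots,n$ in turn, with independent signs $\sigma_i$. At each step, condition on the variables with index other than $i$ and collect all other terms in $A$. With $S=\sum_i\sigma_iu_i(Z_i)$, the expectation in the lemma is then at most
$$\mathbb E\max_w\big[2\langle w,S\rangle-c\|w\|^2\big]\le\frac{\mathbb E\|S\|^2}{c}=\frac1c\sum_i\mathbb E\|u_i(Z_i)\|^2.\qquad∎$$

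*Proof of Theorem 3.* Write $\widehat R_{LAC}(\boldsymbol f)=\sum_{k\in\mathcal Y}\widehat R_k(f_k)$, where
$$\widehat R_k(w)=-\frac\theta{n_l}\sum_i\mathbb 1(y_i=k)\langle w,\Phi(\mathbf x_i)\rangle+\frac1{n_u}\sum_j\psi\big(-\langle w,\Phi(\tilde{\mathbf x}_j)\rangle\big)\qquad(k\le K),$$
$$\widehat R_{\mathsf{ac}}(w)=\frac\theta{n_l}\sum_i\langle w,\Phi(\mathbf x_i)\rangle+\frac1{n_u}\sum_j\psi\big(\langle w,\Phi(\tilde{\mathbf x}_j)\rangle\big).$$
Each $\widehat R_k$ is a sum of $n_l+n_u$ independent terms. They satisfy the hypothesis of Lemma 2 on $W=\{\|w\|\le\Lambda\}$, with the vectors $\theta\Phi(\mathbf x_i)/n_l$ and $L\Phi(\tilde{\mathbf x}_j)/n_u$. The squared norms of these vectors sum to at most $M=r^2(\theta^2/n_l+L^2/n_u)$.

Let $G=\sup_{\mathcal G}(R_{LAC}-\widehat R_{LAC})$. Since $\|\boldsymbol f\|\le\rho$ on $\mathcal G$, Lemma 2 gives, for every $c>0$,
$$\mathbb EG\le c\rho^2+\sum_{k\in\mathcal Y}\mathbb E\sup_{w\in W}\big[\mathbb E\widehat R_k(w)-\widehat R_k(w)-c\|w\|^2\big]\le c\rho^2+\frac{(K+1)M}{c}.$$
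The infimum over $c$ is $2\rho\sqrt{(K+1)M}$, which is the first term of $\varepsilon(\delta)$.

On $\mathcal G$, the two integrands of (3) lie in $[-2\Lambda r,2\Lambda r]$ and $[0,(K+1)B_\psi]$. Changing a labeled example therefore changes $G$ by at most $4\theta\Lambda r/n_l$, and changing an unlabeled instance changes it by at most $(K+1)B_\psi/n_u$. McDiarmid's inequality gives the second term of $\varepsilon(\delta)$. Negating all summands proves the statement for $\widehat R_{LAC}-R_{LAC}$. ∎

*Proof of Theorem 4.* Apply both halves of Theorem 3 with $\Lambda=\rho$ and $\delta/2$. With probability at least $1-\delta$, we have $|R_{LAC}-\widehat R_{LAC}|\le\varepsilon:=\varepsilon(\delta/2)$ on the nonrandom ball $\{\|\boldsymbol f\|\le\rho\}$, which contains $\mathscr F$. On this event, every $\boldsymbol f\in\mathscr F$ satisfies
$$R_{LAC}(\widehat{\boldsymbol f})\le\widehat R_{LAC}(\widehat{\boldsymbol f})+\varepsilon\le\widehat R_{LAC}(\boldsymbol f)+\varepsilon\le R_{LAC}(\boldsymbol f)+2\varepsilon.$$

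The choice $c_\lambda=\|\widehat{\boldsymbol f}\|$ is admissible, because scores with no larger norm and smaller empirical risk would have a smaller penalized objective. To bound this radius, compare $\widehat{\boldsymbol f}$ with $0$. Since $\psi\ge0$ and $|f_{\mathsf{ac}}(\mathbf x)-f_y(\mathbf x)|\le\sqrt2\,r\|\boldsymbol f\|$,
$$\lambda\|\widehat{\boldsymbol f}\|^2\le\widehat R_{LAC}(0)-\widehat R_{LAC}(\widehat{\boldsymbol f})\le(K+1)\psi(0)+\sqrt2\,r\|\widehat{\boldsymbol f}\|.$$
Hence $\|\widehat{\boldsymbol f}\|\le\sqrt2\,r/\lambda+\sqrt{(K+1)\psi(0)/\lambda}$. As $\psi(0)\le B_\psi$, this is $\mathcal O(\sqrt{K+1})$. Substituting $\Lambda=\rho=\mathcal O(\sqrt{K+1})$ into $\varepsilon(\delta/2)$ gives the stated rate. ∎
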